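\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ang}{\operatorname{ang}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dbin}{\delta_{bin}}
\newcommand{\dloc}{\delta_{loc}}
\newcommand{\dcap}{\delta_{cap}}

\title{Near-Optimal Hardness Bounds for the Distortion of Binary Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
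\maketitle

\begin{abstract}
We study the problem of checking whether the signs of a given $m\times d$ matrix embed the unit sphere into the Hamming cube with small distortion. Oymak and Recht proved that a Gaussian matrix achieves distortion $O(\sqrt{d/m})$, the rate of linear embedding. They noted that, unlike in the linear case, they knew no guaranteed way to compute the distortion. We show that for arbitrarily small $\gamma>0$ it is NP-hard, under randomized reductions, to tell a matrix that meets their bound from one with distortion at least $m^{-\gamma}$. Hence the distortion is hard to approximate within a factor $m^{1/2-\gamma}$, and the exponent $1/2$ is optimal. For local embedding we obtain the factor $m^{1-\gamma}$, again with the optimal exponent. Under the randomized exponential time hypothesis, no polynomial time algorithm can even tell distortion $\eps$ from distortion $1-\eps$. Our construction also gives the factor $m^{1/2-\gamma}$ for the spherical cap discrepancy of $m$ points. Finally, we give an algorithm which shows that the polynomial gap and the constant gap cannot be combined.
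\end{abstract}

\section{Introduction}
A random dimensionality reduction map comes with a guarantee that holds with high probability. One often wants to know the distortion of the particular map at hand, for instance to compare ensembles or to validate a designed matrix. For the linear embedding of a subspace, a singular value decomposition answers this question. In this work we consider the same question for binary embedding.

After choosing an orthonormal basis of a $d$-dimensional subspace, a binary embedding is a map $x\mapsto\sgn(Ax)$ with $A\in\R^{m\times d}$. Its distortion is
\begin{equation}\label{dbin}
\dbin(A)=\sup_{x,y\in\Sc^{d-1}}\Big|\frac1m\|\sgn(Ax),\sgn(Ay)\|_H-\ang(x,y)\Big|.
\end{equation}
Here $\|\cdot,\cdot\|_H$ is the Hamming distance and $\ang(x,y)$ is the angle divided by $\pi$. Following \cite{JLBB,PV}, Oymak and Recht \cite{OR} proved that a standard Gaussian matrix satisfies $\dbin(A)\lesssim\sqrt{d/m}$ with high probability. Thus binary and linear embedding of subspaces obey the same sample complexity bound. For arbitrary sets this is now known to fail \cite{DMS,DS}. We show that for subspaces the analogy ends once the guarantee has to be verified.

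{\bf Computing the distortion:} In \cite[Section 7]{OR} the authors point out that they know no guaranteed method for evaluating \eqref{dbin}, and they estimate it from sampled points. Bilyk and Lacey \cite{BL} identified \eqref{dbin} as the discrepancy of the rows with respect to spherical wedges. Exact computation of several other discrepancies is known to be hard \cite{GSW,GKWW}, and the spherical cap discrepancy can be found by an enumeration that is exponential in the dimension \cite{HH}. There are also inapproximability results for restricted isometry parameters \cite{Weed} and for the $\ell_1$ to $\ell_2$ distortion of a subspace \cite{Bha}. We know of no earlier NP-hardness of approximation for \eqref{dbin} or for the cap discrepancy. We prove that in the worst case, up to $m^{o(1)}$ factors, an efficient algorithm estimates \eqref{dbin} no better than one that never reads the matrix.

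{\bf Locality sensitive properties:} For hashing, a basic requirement is that distant points receive different codes. By \cite{OR}, two points with the same Gaussian code are at angle $O(\frac dm\log\frac md)$. We show that it is hard to tell a matrix that nearly achieves this bound from one that gives the same code to two points at angle $m^{-\gamma}$.

{\bf Constant distortion:} One might hope that it is easy to recognize a complete failure, in which two nearly identical points receive nearly opposite codes. We rule this out under the exponential time hypothesis, already for $m=O(d)$.

{\bf Origin of the construction:} Our rows are Gaussian vectors modulated by a lattice. Laws that look Gaussian except for thin layers in a hidden direction were used by Diakonikolas, Kane and Stewart \cite{DKS}. The lattice version is due to Bruna, Regev, Song and Tang \cite{BRST}, and this is the closest earlier work. Their theorem makes the layered law indistinguishable from a Gaussian, so it also obstructs the estimation of \eqref{dbin}. However, it assumes quantum hardness of lattice problems with polynomial approximation factors, a regime which is not expected to be NP-hard \cite{AR}. We start from constant approximation factors, where NP-hardness is known. In this regime the law of a row need not be close to Gaussian in either case of the reduction. The new step is Lemma \ref{planar}: a two-dimensional marginal sees only a sublattice of rank two, and is therefore controlled by the shortest vector alone. Raising a constant gap to a logarithmic power and then subsampling is in the spirit of H{\aa}stad and Venkatesh \cite{HV}.

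\section{Main results on computing the distortion}

Throughout, $d\geq2$, matrices have nonzero rows $a_1,\dots,a_m$, and $\sgn(0)=1$. We write $\|\cdot\|$ for the Euclidean norm, $G$ for the standard Gaussian measure on $\R^d$, and $e_d$ for the last coordinate vector. The letters $c,C$ denote positive constants that may change between occurrences. Define the wedge
\[
W_{xy}=\{a\in\R^d:\ \sgn\ip ax\neq\sgn\ip ay\}.
\]
Then $G(W_{xy})=\ang(x,y)$, and the normalized Hamming distance in \eqref{dbin} is the fraction of rows in $W_{xy}$.

\begin{definition}[Hard to distinguish]
Two properties of rational matrices, called good and bad, are hard to distinguish if there is a randomized polynomial time map from CNF formulas to matrices with the following property. With probability at least $2/3$, an unsatisfiable formula yields a good matrix and a satisfiable formula yields a bad matrix.
\end{definition}

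In our first result the good matrices satisfy the Gaussian guarantee of \cite{OR}.

\begin{theorem}\label{main1}
There is an absolute constant $C$ such that, for every rational $b>1$ and every sufficiently small $\gamma>0$, the following are hard to distinguish among matrices with $m=\lceil d^b\rceil$ rows.
\begin{itemize}
\item {\bf Good:} $\dbin(A)\leq C\sqrt{d/m}$.
\item {\bf Bad:} $\dbin(A)\geq m^{-\gamma}$.
\end{itemize}
\end{theorem}

The next theorem concerns the local behavior of the embedding.

\begin{definition}[Local distortion]
The local distortion of $A$ is the largest diameter of a cell of its tessellation,
\[
\dloc(A)=\sup\{\ang(x,y):\ x,y\in\Sc^{d-1},\ \sgn(Ax)=\sgn(Ay)\}.
\]
\end{definition}

\begin{theorem}\label{main2}
For every rational $b>1$ and every sufficiently small $\gamma>0$, the following are hard to distinguish among matrices with $m=\lceil d^b\rceil$ rows.
\begin{itemize}
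\item {\bf Good:} $\dloc(A)\leq m^{\gamma}\cdot d/m$.
\item {\bf Bad:} $\dloc(A)\geq m^{-\gamma}$.
\end{itemize}
\end{theorem}

\noindent{\bf Implications for algorithms and certificates:} Taking $b$ large gives the following for every fixed $\gamma>0$.
\begin{itemize}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm approximates $\dbin$ within a factor $m^{1/2-\gamma}$, or $\dloc$ within a factor $m^{1-\gamma}$. Section \ref{sec:alg} shows that both exponents are optimal.
\item Suppose every good matrix of Theorem \ref{main1} had a short, efficiently checkable proof of the much weaker bound $\dbin(A)<m^{-\gamma}$. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy would collapse \cite{BHZ}.
\end{itemize}

The randomized exponential time hypothesis (ETH) states that 3-SAT with $N$ clauses has no bounded-error algorithm running in time $2^{o(N)}$. It yields the largest possible additive gap.

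\begin{theorem}\label{main3}
There is an absolute constant $C$ such that the following holds under randomized ETH. For fixed $0<\eps<1/2$ and $0<\beta<1$, no randomized algorithm running in time $\exp((\log d)^{2-\beta})$ distinguishes $\dbin(A)\leq\eps$ from $\dbin(A)\geq1-\eps$ among matrices with $m=\lceil Cd/\eps^2\rceil$ rows.
\end{theorem}

Our construction also applies to a classical relative of \eqref{dbin}. For $x\in\Sc^{d-1}$ and $t\in[-1,1]$ let $B_{xt}=\{a:\ip ax\geq t\|a\|\}$. The spherical cap discrepancy of the points $a_i/\|a_i\|$ is
\[
\dcap(A)=\sup_{x,t}\big|m^{-1}\#\{i:a_i\in B_{xt}\}-G(B_{xt})\big|.
\]

\begin{theorem}\label{main4}
Theorem \ref{main1} holds with $\dcap$ in place of $\dbin$.
\end{theorem}

Section \ref{sec:main} describes the construction and proves Theorem \ref{main1}. Sections \ref{sec:loc}, \ref{sec:const} and \ref{sec:cap} prove Theorems \ref{main2}, \ref{main3} and \ref{main4}. Section \ref{sec:alg} discusses what efficient algorithms can still do. Elementary estimates and the treatment of finite precision are in the appendix.

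\section{Main proofs}\label{sec:main}

We turn a lattice into a probability law on $\R^d$ and draw the rows independently from this law. A short lattice vector will produce one wedge with the wrong mass. If there is no short vector, all wedges will have almost their Gaussian mass.

\subsection{Preliminary results for the proof}

Let $\ell(L)$ be the length of a shortest nonzero vector of a lattice $L$.

\begin{theorem}[Khot \cite{Khot}; Haviv and Regev \cite{HR}]\label{svp}
For every constant $R>1$ there is a randomized polynomial time reduction which maps a formula to a basis of a lattice $L\subseteq\Z^n$ and an integer $1\leq k\leq n$. With probability at least $9/10$, we have $\ell(L)^2\leq k$ if the formula is satisfiable and $\ell(L)^2\geq Rk$ if it is not.
\end{theorem}

These are the constant tensor powers of Khot's lattice, analyzed in \cite[Section 3]{HR}. We use that the lattice is integral and that $k\leq n$. The latter holds because the squared threshold of the basic lattice is at most the distance of a BCH code placed on a subset of its coordinates, and tensor powers preserve the inequality.

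Wedges are symmetric differences of two halfspaces, and caps are halfspaces intersected with the sphere. Both classes have VC dimension $O(d)$. The uniform law of large numbers \cite[Section 8.3]{Ver} and the $\eps$-net theorem \cite{HW} therefore give the next lemma.

\begin{lemma}\label{vc}
There is an absolute constant $C_1$ such that, if $m\geq2$ rows are drawn independently from a law $P$ on $\R^d$, the following hold with probability at least $0.99$.
\begin{itemize}
\item For every set $B$ of the form $W_{xy}$ or $B_{xt}$, the fraction of rows in $B$ is within $C_1\sqrt{d/m}$ of $P(B)$.
\item Every wedge with $P(W_{xy})\geq C_1d(\log m)/m$ contains a row.
\end{itemize}
\end{lemma}

We now fix parameters. Let $0<\gamma\leq(b-1)/(4b^2)$, which we may take rational. Given $L\subseteq\Z^n$, set
\[
d=n^{\lceil16/\gamma\rceil},\qquad m=\lceil d^b\rceil,\qquad\lambda=6n^5.
\]
By appending zero coordinates we may assume that $n$ is large in terms of $b$ and $\gamma$. Then
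\begin{equation}\label{par}
n^8\leq m^{\gamma/2},\qquad m^\gamma\leq\sqrt d,\qquad\sqrt{d/m}\leq m^{-2\gamma}.
\end{equation}
Since $m$ is polynomial in $n$, an error $O(e^{-cn})$ is smaller than every power of $1/m$. We call such errors negligible. We identify $\R^n$ with the first $n$ coordinates of $\R^d$, and write $a'$ for this part of a vector $a$.

Let $\vartheta_s$ be the density of $\Nn(0,s^2)$ reduced modulo $1$:
\begin{equation}\label{theta}
\vartheta_s(t)=\sum_{j\in\Z}\frac{e^{-(t-j)^2/(2s^2)}}{s\sqrt{2\pi}}=\sum_{j\in\Z}e^{-2\pi^2s^2j^2}e^{2\pi ijt}.
\end{equation}

\subsection{Obtaining a row from a lattice}

The construction depends on a noise level $\sigma\geq1/n$ and a shift $\theta_0\in\R^n$, which are common to all rows. One row $a$ is drawn as follows.
\begin{itemize}
\item Draw $\theta_1$ from the Haar measure of the group $\{t\in\R^n/\Z^n:\ \ip zt\in\Z\text{ for all }z\in L\}$.
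\item Draw $h\sim\Nn(0,I_n)$ and set $\theta=\theta_0+\theta_1+\sigma h$ modulo $\Z^n$.
\item Independently for each $j\leq n$, draw the $j$th coordinate of $a$ from the progression $(\theta(j)+\Z)/\lambda$, giving the point $t$ probability proportional to $e^{-t^2/2}$.
\item Let the other $d-n$ coordinates be independent standard Gaussians.
\end{itemize}
Let $P$ be the law of $a$. Lemma \ref{round} shows that a rational approximation can be sampled in polynomial time with negligible effect on our estimates, so we work with $P$ itself.

For every $z\in L$ the construction gives
\begin{equation}\label{cong}
\lambda\ip za\equiv\ip z{\theta_0}+\sigma\ip zh\pmod1.
\end{equation}
Set $w(z)=e^{-2\pi^2\sigma^2\|z\|^2}$, and define the measure $P^\circ$ by
\begin{equation}\label{dens}
\frac{dP^\circ}{dG}(a)=\sum_{z\in L}w(z)e^{2\pi i\ip z{\lambda a-\theta_0}}.
\end{equation}

\begin{lemma}\label{close}
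The measure $P^\circ$ is nonnegative, and $|P(B)-P^\circ(B)|\leq2^{-n}$ for every Borel set $B$.
\end{lemma}
\begin{proof}
For $z\in\Z^n$, the expectation $\E e^{-2\pi i\ip z{\theta_1}}$ equals $1$ if $z\in L$ and $0$ otherwise. Hence $\theta$ has density $\Theta(t)=\sum_{z\in L}w(z)e^{2\pi i\ip z{t-\theta_0}}$, and the right side of \eqref{dens} is $\Theta(\lambda a')\geq0$.

Given $\theta$, the vector $a'$ is a standard Gaussian conditioned on $\lambda a'\equiv\theta$. Under $G$, the residue of $\lambda a'$ has density $\vartheta_\lambda^{\otimes n}$. Therefore
\[
\frac{dP}{dG}(a)=\frac{\Theta(\lambda a')}{\vartheta_\lambda^{\otimes n}(\lambda a')}.
\]
By Lemma \ref{wrap}, the denominator is everywhere within $2^{-n}$ of $1$.
\end{proof}

\subsection{An estimate on all planar marginals}

The next lemma is the main step. Its condition on the noise involves only the shortest vector, with no loss in the dimension.

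\begin{lemma}\label{planar}
Let $0<s\leq\sigma\ell(L)/\sqrt2$. Suppose membership in a Borel set $B\subseteq\R^d$ depends only on the orthogonal projection onto a plane. Then
\[
(\min\vartheta_s)^2\,G(B)-2^{1-n}\leq P(B)\leq(\max\vartheta_s)^2\,G(B)+2^{1-n}.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the projection onto the plane. Integrate \eqref{dens} over the orthogonal complement. Relative to the standard Gaussian measure on the plane, the marginal of $P^\circ$ has density
\begin{equation}\label{marg}
f(u)=\sum_{z\in L}e^{-2\pi^2q(z)}e^{2\pi i\ip z{\lambda u-\theta_0}},\qquad q(z)=\sigma^2\|z\|^2+\lambda^2\|z-\Pi z\|^2.
\end{equation}
Since $q(z)\geq\sigma^2\|z\|^2$ and $\sigma\geq1/n$, Lemma \ref{wrap} gives
\begin{equation}\label{tail}
\sum_{z\in L:\ q(z)>n^2}e^{-2\pi^2q(z)}\leq e^{-\pi^2n^2}\,\vartheta_{\sigma/\sqrt2}(0)^n\leq e^{-\pi^2n^2}(1+n)^n\leq2^{-n}.
\end{equation}

A vector with $q(z)\leq n^2$ has norm at most $n^2$ and lies within distance $n/\lambda$ of the plane. Since $3^{3/2}n^5/\lambda<1$, Lemma \ref{rank} shows that any three such integer vectors are linearly dependent. Thus the vectors of $L$ with $q(z)\leq n^2$ generate a sublattice $L_0$ of rank $r\leq2$. Let $f_0$ be the part of the sum \eqref{marg} over $L_0$. By \eqref{tail}, $|f-f_0|\leq2^{-n}$.

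If $r=0$, then $f_0=1$. Otherwise $L_0$ has a basis matrix $Z$ such that
\begin{equation}\label{red}
\|Zj\|^2\geq\tfrac12\ell(L)^2\|j\|^2\qquad\text{for all }j\in\R^r.
\end{equation}
This is clear for $r=1$. For $r=2$ take a Gauss reduced basis, so that $\|z_1\|\leq\|z_2\|$ and $|\ip{z_1}{z_2}|\leq\|z_1\|^2/2$. Then $\|j_1z_1+j_2z_2\|^2\geq\|z_1\|^2(j_1^2+j_2^2-|j_1j_2|)$, which implies \eqref{red}.

Write $q(Zj)=j^T\Sigma j$. By \eqref{red} we have $\Sigma\succeq s^2I_r$. The sum $f_0(u)$ is the Fourier series of the density of $\Nn(0,\Sigma)$ modulo $\Z^r$, evaluated at $Z^T(\lambda u-\theta_0)$. Since $\Nn(0,\Sigma)$ is the convolution of $\Nn(0,s^2I_r)$ with $\Nn(0,\Sigma-s^2I_r)$, this density is an average of translates of $\vartheta_s^{\otimes r}$. Using $\min\vartheta_s\leq1\leq\max\vartheta_s$, we obtain in all cases
\[
(\min\vartheta_s)^2\leq f_0\leq(\max\vartheta_s)^2.
\]
Integrate over $B$ and apply Lemma \ref{close}.
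\end{proof}

\subsection{An estimate along a short vector}

For a unit vector $v\perp e_d$ and $\eta>0$, consider the pair
\begin{equation}\label{pair}
x=\frac{v+\eta e_d}{\sqrt{1+\eta^2}},\qquad y=\frac{v-\eta e_d}{\sqrt{1+\eta^2}}.
\end{equation}
Then $\ang(x,y)=\frac2\pi\arctan\eta$. Up to its boundary, $W_{xy}$ is the set $\{a:|\ip av|<\eta|\ip a{e_d}|\}$.

\begin{lemma}\label{short}
Let $\theta_0=0$ and $0\neq z\in L$. Put $\Lambda=2\pi\lambda\|z\|$. The pair \eqref{pair} with $v=z/\|z\|$ and $\eta=1/\Lambda$ satisfies
\[
P(W_{xy})-\ang(x,y)\geq\frac{w(z)}{11\Lambda}-2^{-n}.
\]
\end{lemma}
\begin{proof}
Let $F(t)=\Pro(|t|<\eta|g|)$ with $g\sim\Nn(0,1)$. Integrating out the last coordinate gives $P^\circ(W_{xy})=\int F(\ip av)\,dP^\circ$. The function $F$ is continuous, even and integrable, and it is convex and decreasing on $[0,\infty)$. By P\'olya's criterion, its Fourier transform
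\[
\hat F(\omega)=\int F(t)e^{-i\omega t}dt=\frac2\omega\,\E\sin(\omega\eta|g|)
\]
is nonnegative and integrable. Fourier inversion and \eqref{dens} give
\[
P^\circ(W_{xy})=\sum_{z'\in L}\frac{w(z')}{2\pi}\int\hat F(\omega)\,e^{-\|\omega v+2\pi\lambda z'\|^2/2}\,d\omega.
\]
Every term is nonnegative, and the term $z'=0$ is $G(W_{xy})=\ang(x,y)$.

For $0<t\leq1$ we have $\E\sin(t|g|)\geq t\E|g|-t^3\E|g|^3/6\geq t/2$. Hence $\hat F\geq\eta$ on $[\Lambda-1,\Lambda]$. The term $z'=-z$ is therefore at least $w(z)\eta e^{-1/2}/(2\pi)\geq w(z)/(11\Lambda)$. Lemma \ref{close} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}\label{sec:pf}

Apply Theorem \ref{svp} with $R=4/\gamma$. Draw $m$ independent rows with
\[
\theta_0=0,\qquad\sigma^2=\frac{\gamma\log m}{4\pi^2k}.
\]
Since $k\leq n$, we have $\sigma\geq1/n$.

Suppose $\ell(L)^2\geq Rk$. Lemma \ref{planar} applies with $s^2=\sigma^2Rk/2=(\log m)/(2\pi^2)$. Lemma \ref{wrap} gives $|\vartheta_s-1|\leq3/m$. Consequently $|P(W_{xy})-\ang(x,y)|\leq8/m$ for all $x,y$. On the event of Lemma \ref{vc},
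\[
\dbin(A)\leq(C_1+1)\sqrt{d/m}.
\]

Suppose instead that $L$ contains $z\neq0$ with $\|z\|^2\leq k$. Then $w(z)\geq m^{-\gamma/2}$ and $\Lambda\leq12\pi n^{11/2}$. By Lemma \ref{short} and \eqref{par}, on the event of Lemma \ref{vc},
\[
\dbin(A)\geq n^{-6}m^{-\gamma/2}-2^{-n}-C_1m^{-2\gamma}\geq m^{-\gamma}.
\]
In either case the reduction succeeds with probability at least $0.9\cdot0.99>2/3$. \qed

\section{Hardness of local embedding}\label{sec:loc}

The previous section used $\sigma^2k$ of order $\log m$, so that a short vector left only a faint oscillation in the density. We now take $\sigma^2k$ of order $1/\log m$. A short vector then confines the rows to thin layers, and a random shift moves the origin into a gap between two layers.

\begin{proof}[Proof of Theorem \ref{main2}]
Let $\kappa=160000$ and apply Theorem \ref{svp} with $R=\kappa/\gamma$. Choose $\theta_0$ uniformly from $[0,1)^n$, once for all rows, and set
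\[
\sigma^2=\frac1{\kappa k\log m}.
\]
Again $\sigma\geq1/n$, since $\log m=O(\log n)$.

Suppose $\ell(L)^2\geq Rk$. Lemma \ref{planar} applies with $s^2=\sigma^2Rk/2=1/(2\gamma\log m)$. By Lemma \ref{wrap},
\[
(\min\vartheta_s)^2\geq e^{-1/(4s^2)}=m^{-\gamma/2}.
\]
Every pair with $\ang(x,y)\geq m^\gamma d/m$ therefore satisfies
\[
P(W_{xy})\geq m^{\gamma/2}d/m-2^{1-n}\geq2C_1d(\log m)/m.
\]
By Lemma \ref{vc}, with probability at least $0.99$ all these wedges contain a row. In that case $\dloc(A)\leq m^\gamma d/m$.

Suppose now that $0\neq z\in L$ and $\|z\|^2\leq k$. The number $\ip z{\theta_0}$ is uniform modulo $1$, so with probability $0.98$ it is at distance at least $1/100$ from $\Z$. Fix such a shift. For one row,
\[
\Pro\big(|\sigma\ip zh|>1/200\big)\leq2\exp\Big(-\frac1{80000\,\sigma^2k}\Big)=2m^{-2}.
\]
Outside this event, \eqref{cong} gives $|\lambda\ip za|\geq1/200$. With $v=z/\|z\|$, this implies $|\ip av|\geq n^{-11/2}/1200$.

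Take the pair \eqref{pair} with $\eta=n^{-6}$. A row as above can lie in $W_{xy}$ only if $|\ip a{e_d}|\geq\sqrt n/1200$, which has negligible probability. Thus $P(W_{xy})\leq3m^{-2}$, and with probability $1-O(1/m)$ no row separates $x$ from $y$. Then
\[
\dloc(A)\geq\tfrac2\pi\arctan(n^{-6})\geq n^{-7}\geq m^{-\gamma}.
\]
In both cases the overall success probability exceeds $2/3$.
\end{proof}

\section{Hardness at constant distortion}\label{sec:const}

The layers of the lattice construction each carry little mass. To reach distortion close to $1$ we need a direction that is almost orthogonal to almost every row. We obtain it from a different problem.

\subsection{Background on product vectors}

For a Hermitian matrix $M$ on $\C^D\otimes\C^D$, let
\[
\sep(M)=\max_{\|u\|=\|u'\|=1}\ip{u\otimes u'}{M(u\otimes u')}.
\]

\begin{theorem}[Harrow and Montanaro \cite{HM}, building on \cite{ABDFS}]\label{hm}
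A 3-CNF formula with $N$ clauses can be converted, in time $2^{\sqrt N(\log N)^{O(1)}}$, into a matrix $0\preceq M\preceq I$ on $\C^D\otimes\C^D$ with $D\leq2^{\sqrt N(\log N)^{O(1)}}$. It satisfies $\sep(M)=1$ if the formula is satisfiable and $\sep(M)\leq1/100$ otherwise.
\end{theorem}

Here $M$ is the accepting measurement of their two-prover protocol with perfect completeness. We only need its entries to inverse polynomial accuracy in $D$. The connection between $\sep(M)$ and fourth moments is due to Barak et al.\ \cite{BBHKSZ}, who used it for the $2\to4$ norm. Signs do not see the rare large values that can dominate a fourth moment, so we add an amplification step.

Let $g,g'\in\C^D$ and $g''\in\C^D\otimes\C^D$ be independent standard complex Gaussian vectors, with entries of mean square one. Define
\[
\zeta=M(g\otimes g')+(I-M^2)^{1/2}g''.
\]
Let $\xi=\zeta_1\otimes\dots\otimes\zeta_t$ be a tensor product of independent copies. Then $\E\xi\xi^*=I$, and the law of $\xi$ is invariant under multiplication by a unit complex number.

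\begin{lemma}\label{mom}
The vector $\xi$ has the following properties.
\begin{itemize}
\item If $\sep(M)\leq1/100$, then $\E|\ip X\xi|^4\leq2.02^t$ for every unit vector $X$.
\item If $\sep(M)=1$, then $\E|\ip X\xi|^{9/5}\leq0.962^{2t}$ for some unit vector $X$.
\end{itemize}
\end{lemma}
\begin{proof}
First let $t=1$. View $MX$ as a $D\times D$ matrix with singular values $\mu_j$. Then $\sum\mu_j^2\leq1$. Since $M^2\preceq M$,
\[
\max_j\mu_j^2=\max_{u,u'}|\ip{u\otimes u'}{MX}|^2\leq\max_{u,u'}\|M(u\otimes u')\|^2\leq\sep(M).
\]
By unitary invariance, $\ip X\zeta$ has the law of $\sum_j\mu_jg_jg_j'+(1-\sum_j\mu_j^2)^{1/2}g_1''$. Given $g$, this is a complex Gaussian with variance $V=1+\sum_j\mu_j^2(|g_j|^2-1)$. Hence
\[
\E|\ip X\zeta|^4=2\E V^2=2\Big(1+\sum_j\mu_j^4\Big)\leq2(1+\sep(M)).
\]
For general $t$, write $X=\sum_je_j\otimes X_j$ and $\xi=\zeta_1\otimes\xi'$. Condition on $\xi'$, then use the triangle inequality in $L^2$ and induction:
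\[
\E|\ip X\xi|^4\leq2.02\,\E\Big(\sum_j|\ip{X_j}{\xi'}|^2\Big)^2\leq2.02^t\Big(\sum_j\|X_j\|^2\Big)^2=2.02^t.
\]

If $\sep(M)=1$, some unit vector $u\otimes u'$ is fixed by $M$. For $X=(u\otimes u')^{\otimes t}$, the variable $\ip X\xi$ is a product of $2t$ independent standard complex Gaussians. Each factor has absolute moment of order $9/5$ equal to $\Gamma(1.9)<0.962$.
\end{proof}

\subsection{Proof of Theorem \ref{main3}}

We sum enough copies of $\xi$ for the central limit theorem to apply in the first case of Lemma \ref{mom}, and too few for it to apply in the second. Let $t$ be a large constant depending on $\eps$, and put $T=\lceil2.1^t\rceil$. With independent copies $\xi_1,\dots,\xi_T$ and an independent real $g_0\sim\Nn(0,1)$, define
\[
S=T^{-1/2}\sum_{j=1}^T\xi_j,\qquad a=(\sqrt2\operatorname{Re}S,\ \sqrt2\operatorname{Im}S,\ g_0)\in\R^d,\qquad d=2D^{2t}+1.
\]
Draw $m=\lceil16C_1^2d/\eps^2\rceil$ independent rows with this law. The sampling error in Lemma \ref{vc} is at most $\eps/4$.

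Suppose $\sep(M)\leq1/100$. Write $g_0$ as a normalized sum of $T$ Gaussians. The projection of $a$ onto any plane is then a normalized sum of $T$ independent copies of a centered vector $Y\in\R^2$ with identity covariance. By Lemma \ref{mom},
\[
\E\|Y\|^3\leq(\E\|Y\|^2\,\E\|Y\|^4)^{1/2}\leq C\cdot2.02^{t/2}.
\]
The Berry--Esseen theorem \cite{Ben} states that the probability of any convex set in the plane differs from its Gaussian value by at most $C\E\|Y\|^3/\sqrt T$. This is at most $C(2.02/2.1)^{t/2}$, which is below $\eps/16$ for large $t$. A wedge is a disjoint union of two convex sets, so every wedge has error at most $\eps/8$.

Suppose $\sep(M)=1$, and take $X$ from Lemma \ref{mom}. Independent symmetric variables satisfy $\E|\sum Y_j|^p\leq\E(\sum|Y_j|^2)^{p/2}\leq\sum\E|Y_j|^p$ for $0<p\leq2$. Therefore
\[
\E|\ip XS|^{9/5}\leq T^{1/10}\,0.962^{2t}\leq2\,(2.1\cdot0.962^{20})^{t/10}\leq2\cdot0.97^{t/10}.
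\]
For the unit vector $v=(\operatorname{Re}X,\operatorname{Im}X,0)$, it follows that $\ip av\to0$ in probability as $t\to\infty$, uniformly in $D$. Take the pair \eqref{pair} with $\eta=\eps/4$. Its angle is at most $\eps/4$, and for large $t$ its wedge has probability at least $1-\eps/4$.

It suffices to compute each row to a small Euclidean accuracy $\rho=\rho(\eps)$, outside an event of probability $\rho$. Membership in $W_{xy}$ can then change only on that event, or if $|\ip ax|\leq\rho$ or $|\ip ay|\leq\rho$. This has probability at most $\eps/4$. In the first case this follows from the Berry--Esseen bound for slabs, and in the second from the Gaussian last coordinate.

Thus, with probability at least $0.99$, we get $\dbin(A)\leq\eps$ for an unsatisfiable formula and $\dbin(A)\geq1-\eps$ for a satisfiable one. The reduction takes time $2^{o(N)}$, and $\log d\leq\sqrt N(\log N)^{O(1)}$. An algorithm running in time $\exp((\log d)^{2-\beta})$ would decide 3-SAT in time $2^{o(N)}$. \qed

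\section{Spherical cap discrepancy}\label{sec:cap}

Membership in $B_{xt}$ depends on $\|a\|$, so Lemma \ref{planar} does not apply directly. We use the symmetry of the cap instead.

\begin{proof}[Proof of Theorem \ref{main4}]
We keep the reduction and the parameters of Section \ref{sec:pf}.

Suppose $\ell(L)^2\geq Rk$, so that $w(z)\leq m^{-2}$ for all nonzero $z\in L$. Fix $B=B_{xt}$. By \eqref{dens}, with $g\sim G$,
\[
P^\circ(B)-G(B)=\sum_{0\neq z\in L}w(z)I(z),\qquad I(z)=\E\big[1_B(g)e^{2\pi i\lambda\ip zg}\big].
\]
We split the sum into three parts.
\begin{itemize}
\item The terms with $\|z\|>n^2$ contribute at most $2^{-n}$, by the estimate \eqref{tail} with $q(z)=\sigma^2\|z\|^2$.
\item The vectors with $\|z\|\leq n^2$ that lie within $1/(4n^2)$ of the line $\R x$ are collinear by Lemma \ref{rank}. There are at most $2n^2$ of them, and they contribute at most $2n^2m^{-2}$.
\item At most $(2n^2+1)^n$ vectors remain. For each of them, the component $\omega$ of $2\pi\lambda z$ orthogonal to $x$ has norm at least $9n^3$.
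\end{itemize}
For the last part, let $U$ be a uniformly random orthogonal map fixing $x$. Both $B$ and $G$ are invariant under $U$. Averaging over $U$ and applying the Cauchy--Schwarz inequality gives
\[
|I(z)|^2\leq\E_g\big|\E_Ue^{i\ip{U\omega}g}\big|^2=\E_Ue^{-\|\omega-U\omega\|^2/2}\leq e^{-\|\omega\|^2/2}+e^{-(d-1)/8}.
\]
The last step uses the standard bound $\Pro(\ip\omega{U\omega}\geq\|\omega\|^2/2)\leq e^{-(d-1)/8}$. Hence $|I(z)|\leq e^{-n^2}$, and the third part is negligible. We conclude that $|P(B)-G(B)|\leq1/m$ for all caps. Lemma \ref{vc} gives $\dcap(A)\leq(C_1+1)\sqrt{d/m}$.

Suppose now that $0\neq z\in L$ and $\|z\|^2\leq k$. Let $v$ and $\Lambda$ be as in Lemma \ref{short}, and set
\[
Y=\sqrt d\,\ip av/\|a\|,\qquad\psi(t)=\cos(\Lambda t)\,1_{\{|t|\leq2n\}}.
\]
Under $P$, each of the first $n$ coordinates exceeds $\sqrt n$ in absolute value with probability at most $2\Pro(|\Nn(0,1)|>\sqrt n-1)$, by comparing its tail sum with an integral. The remaining coordinates are Gaussian. So under both $P$ and $G$, outside an event of negligible probability, $\|a'\|\leq n$ and $\big|\|a\|-\sqrt d\big|\leq3n$. In that case $|Y-\ip av|\leq4n^2/\sqrt d$ and $|Y|\leq2n$. Under both laws, \eqref{par} therefore gives
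\[
\big|\E\psi(Y)-\E\cos(\Lambda\ip av)\big|=O(\Lambda n^2/\sqrt d)=o(m^{-\gamma/2}).
\]
By \eqref{cong}, the expectation of the cosine under $P$ is $w(z)\geq m^{-\gamma/2}$. Under $G$ it is $e^{-\Lambda^2/2}$. The two values of $\E\psi(Y)$ thus differ by at least $m^{-\gamma/2}/2$.

The total variation of $\psi$ is at most $4n\Lambda+2=O(n^{13/2})$. Integrating by parts, the two distribution functions of $Y$ differ somewhere by at least $n^{-7}m^{-\gamma/2}\geq nm^{-\gamma}$. The upper level sets of $Y$ are the sets $B_{vt}$. Lemma \ref{vc} and \eqref{par} now give $\dcap(A)\geq m^{-\gamma}$.
\end{proof}

\section{What efficient algorithms can achieve}\label{sec:alg}

The exponents in Theorems \ref{main1} and \ref{main2} cannot be increased. Bilyk and Lacey \cite[Theorem 1.18]{BL} prove that $m$ hyperplanes on $\Sc^r$, $r\geq2$, have distortion at least $c_rm^{-1/2-1/(2r)}$. Restrict $A$ to a generic subspace of dimension $r+1$, with $r$ large in terms of $\gamma$. Once $d$ exceeds a constant depending on $\gamma$, this gives
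\[
c(\gamma)\,m^{-1/2-\gamma}\leq\dbin(A)\leq1.
\]
Similarly, $m$ hyperplanes cut a generic great circle into at most $2m$ arcs, so $1/m\leq\dloc(A)\leq1$. The constant estimate $1$ therefore has ratio $O(m^{1/2+\gamma})$ for $\dbin$ and ratio $m$ for $\dloc$.

The next result shows that the bad threshold in Theorem \ref{main1} cannot be raised to a constant independent of $b$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It combines the Stolarsky identity of \cite{BL} with moment matching, as used in testable learning \cite{GKK}.

\begin{proposition}\label{alg}
For every $\eps>0$ there are an integer $p$ and a polynomial time algorithm which accepts if $\dbin(A)\leq d^{-p}$ and rejects if $\dbin(A)\geq\eps$.
\end{proposition}
\begin{proof}
Put $u_i=a_i/\|a_i\|$. Let $\nu$ be the empirical measure of the $u_i$ minus the uniform measure on the sphere. The numbers
\[
\Phi_j=\Big\|\int u^{\otimes2j}d\nu\Big\|^2=\frac1{m^2}\sum_{i,l}\ip{u_i}{u_l}^{2j}-\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}
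\]
are rational and computable in polynomial time. For an integer $N$, consider the test that accepts when $d^{2j}\Phi_j\leq1/N$ for all $1\leq j\leq N$.

Write $(\frac2\pi\arcsin t)^2=\sum_{j\geq1}c_jt^{2j}$, where every $c_j$ is positive. For independent uniform $x,y$,
\[
4\dbin(A)^2\geq\E\Big(\int\sgn\ip ux\,\sgn\ip uy\,d\nu(u)\Big)^2=\iint\Big(\frac2\pi\arcsin\ip u{u'}\Big)^2d\nu\,d\nu=\sum_{j\geq1}c_j\Phi_j.
\]
Hence the test accepts whenever $\dbin(A)\leq d^{-p}$, provided $p$ is large in terms of $N$.

We claim that for some $N=N(\eps)$ it rejects all matrices with $\dbin(A)\geq\eps$. Otherwise, for each $N$ there is an accepted matrix and a pair $x_N,y_N$ with error at least $\eps/2$. Identify a plane containing this pair with $\R^2$. Let $Y_N$ be the projection of $\pm\sqrt d\,u_i$, with a random index and a random sign. Let $Y_N'$ be the projection of a uniform point of $\sqrt d\,\Sc^{d-1}$. The mixed moments of $Y_N$ and $Y'_N$ up to order $2N$ differ by at most $N^{-1/2}$.

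Pass to a subsequence along which $x_N\to x$, $y_N\to y$, and $d$ is constant or tends to infinity. Then $Y'_N$ converges with all its moments to a rotation invariant law that has no atom at the origin. This law is compactly supported or Gaussian, so its moments determine it, and $Y_N$ converges to it too. It gives no mass to lines through the origin. The fraction of rows separating $x_N$ from $y_N$ therefore tends to $\ang(x,y)$, a contradiction.
\end{proof}

Several questions remain open. Our reductions are randomized, and we do not know whether the gap between $\eps$ and $1-\eps$ is NP-hard. Our results are also worst-case statements. They leave room for a specially designed family with $m=O(d/\delta^2)$ rows whose members come with a checkable proof of distortion at most $\delta$.

\appendix
\section{Supplementary results}

\begin{lemma}\label{wrap}
For all $s>0$ we have $\vartheta_s\leq1+1/(2s)$. If $s\geq1$, then $|\vartheta_s-1|\leq3e^{-2\pi^2s^2}$. If $s\leq1/3$, then $\vartheta_s\geq e^{-1/(8s^2)}$.
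\end{lemma}
\begin{proof}
The Fourier series in \eqref{theta} is at most $1+\int_\R e^{-2\pi^2s^2t^2}dt=1+1/(s\sqrt{2\pi})$. Its nonconstant terms have total size at most $2\sum_{j\geq1}e^{-2\pi^2s^2j}$, which gives the second claim. For the third, keep a term with $|t-j|\leq1/2$ in the first series of \eqref{theta} and use $s\sqrt{2\pi}\leq1$.
\end{proof}

\begin{lemma}\label{rank}
Suppose $r+1$ integer vectors have norm at most $\rho$ and lie within distance $\tau$ of an $r$-dimensional subspace. If $(r+1)^{(r+1)/2}\rho^r\tau<1$, they are linearly dependent.
\end{lemma}
\begin{proof}
Let $Z$ have these vectors as columns. Its singular values are at most $\sqrt{r+1}\,\rho$. Since $Z$ is within operator norm $\sqrt{r+1}\,\tau$ of a matrix of rank at most $r$, the smallest one is at most $\sqrt{r+1}\,\tau$. Hence the nonnegative integer $\det(Z^TZ)$ is less than $1$.
\end{proof}

\begin{lemma}\label{round}
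For the parameters of Sections \ref{sec:pf} and \ref{sec:loc}, one can sample a rational row in polynomial time so that all wedge probabilities, and the cap discrepancy of its law, differ negligibly from those of $P$.
\end{lemma}
\begin{proof}
The Smith normal form, computable in polynomial time \cite{KB}, gives $U\in GL_n(\Z)$ and positive integers $p_1,\dots,p_r$ with
\[
L=U(p_1\Z\times\dots\times p_r\Z\times\{0\}^{n-r}).
\]
Take independent $\tau_j$, uniform on $\{0,1/p_j,\dots,(p_j-1)/p_j\}$ for $j\leq r$ and uniform on $[0,1)$ for $j>r$. Then $U^{-T}\tau$ modulo $\Z^n$ has the law of $\theta_1$. Each progression in the construction may be truncated to $[-n,n]$, which leaves polynomially many points. With polynomially many bits of precision, the output can thus be coupled with $a\sim P$ so that they are within distance $2^{-n}$, except with probability $2^{-n}$.

Under this coupling, membership in $W_{xy}$ can otherwise change only if $|\ip ax|\leq2^{-n}$ or $|\ip ay|\leq2^{-n}$. Since $\ell(L)\geq1$, Lemma \ref{planar} always applies with $s=1/(2n)$. Together with Lemma \ref{wrap}, it bounds the probability of these slabs by $O(n^22^{-n})$.

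For caps, note that $\|a\|\geq1$ except with negligible probability, so the normalized row moves by $O(2^{-n})$. Compare each cap with the two caps whose heights differ from it by this amount. Their uniform measures differ negligibly, which proves the claim.
\end{proof}

\end{document}
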